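# On Gammoids and Monotone Reductions to Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted matroid parity (MP) problem can be reduced to matching when the matroid is laminar or, more generally, a gammoid. We prove a converse for monotone reductions, which we model as max-plus circuits in which each gate may solve a weighted perfect matching problem. From any matroid that is not a gammoid, we build MP instances with $O(n^2)$ elements for which every such circuit has size $2^{\Omega(n)}$. Hence a class of matroids that is closed under minors and direct sums, and contains the partition matroids, has circuits of polynomial size if and only if it consists of gammoids. The same method gives exponential lower bounds for every local constraint of fixed parity that has no matching gadget, for optimum arborescences and, when the gates are bipartite, for spanning trees.

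## 1 Introduction

Ever since Tutte [22] reduced factor problems to perfect matching, such reductions have been a standard way to solve combinatorial optimisation problems. They have a long history for the weighted *matroid parity* (MP) problem. Lawler [14] gave one for partition matroids, and Tong, Lawler and Vazirani [21] gave one for gammoids. Kaparis, Letchford and Mourtos [11] found a simpler one for laminar matroids, and used it to describe the MP polytope. They asked for descriptions in further cases, including graphic matroids. This raises the question of how far reductions to matching can go.

The reductions just mentioned all replace the matroid by a graph gadget, and classical results imply that only gammoids have gadgets. This does not settle the question, because a reduction need not be local. For example, the graphic matroid $M(K_4)$ has no gadget, yet the spanning tree problem in any planar graph reduces to bipartite matching [23]. A reduction might also solve many matching problems and combine the answers by dynamic programming.

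We therefore work with *matching circuits*. These may add numbers, take maxima and solve perfect matching problems, using earlier results as edge weights. They are monotone, in that they may not subtract. Our results are as follows.

First, gammoids are exactly the limit of such reductions. Any other matroid, combined with copies of itself and a partition matroid, requires circuits of exponential size. This holds even for instances of matroid intersection.

Second, the phenomenon is not special to matroids. For any local constraint whose feasible sets have equal parity, the associated factor problem has small circuits only if the constraint has a gadget.

Third, the optimum arborescence problem requires matching circuits of exponential size.

Finally, the spanning tree problem requires exponential size when the gates are bipartite. In particular, the spanning tree polytope is not the image of a small bipartite perfect matching polytope under any integrality-preserving affine map, monotone or not.

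After a review of the literature, Section 3 defines the model and Section 4 proves a general lower bound. Sections 5 to 7 apply it.

Graphs may have parallel edges. We write $\delta(U)$ for the set of edges with exactly one end in $U$, and $M^*$ for the dual of a matroid $M$. Sets are identified with their incidence vectors, and $Y+Y'=\{y+y' : y\in Y,\ y'\in Y'\}$.

## 2 Literature Review

### 2.1 Matchings

Edmonds [2] showed that the perfect matching polytope of a graph is described by $z\ge0$, the degree equations $z(\delta(u))=1$, and the inequalities $z(\delta(U))\ge1$ for $|U|$ odd. Edmonds, Lovász and Pulleyblank [4] decomposed graphs along the odd cuts that are always tight. We will use their decomposition.

We also need the Gallai–Edmonds theorem [15]. Consider the subgraph induced by the nodes that are missed by some maximum matching. Call its components *critical*, and call the set of their outside neighbours the *barrier*. Deleting any one node from a critical component leaves a graph with a perfect matching. Every maximum matching pairs up all but one node inside each critical component, matches the barrier into distinct critical components, and matches the nodes that are neither critical nor in the barrier among themselves.

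### 2.2 Matroids

Gammoids are the contractions of transversal matroids, and they are closed under minors and duality [7]. The matroid $M(K_4)$ is not a gammoid, and the binary gammoids are the direct sums of series-parallel matroids [18]. In any graph, the node sets of the maximum matchings are the bases of a transversal matroid [3].

Rado's theorem states that a family of sets has an independent transversal if and only if, for all $j$, any $j$ of the sets have a union of rank at least $j$ (see [20]).

We will use the following test twice.

> $(\ast)$ Suppose that six elements of a matroid are indexed by the edges of $K_4$, so that spanning trees are independent and triangles are dependent. Then the matroid is not a gammoid.

Indeed, a star spans the other three elements, so the restriction to the six elements is $M(K_4)$.

### 2.3 Matroid parity and local constraints

In the weighted MP problem, the ground set of a matroid is partitioned into pairs, called *lines*, which have non-negative weights. We seek a maximum-weight set of lines whose union is independent. The problem is solvable in polynomial time for linearly represented matroids [8].

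Families realised by matching gadgets are even delta-matroids [1]. Kazda, Kolmogorov and Rolínek [12] found an even delta-matroid on six elements that has no gadget, but showed that factor feasibility remains polynomial for explicitly listed even delta-matroids. Recently, Mömke [17] extended odd-cut optimality certificates to local constraints with an exchange property.

### 2.4 Lower bounds

For circuits with only addition and maximum gates, Jerrum and Snir [9] proved an exponential lower bound for arborescences. Jukna and Seiwert [10] proved a bound of $2^{\Omega(\sqrt N)}$ for spanning trees of $K_N$. We borrow from this work the idea of covering the solutions by balanced sums $Y+Y'$. That idea is not enough here, since perfect matching itself is hard for such circuits.

Grochow [6] ruled out certain monotone projections of the permanent by means of extension complexity, and Fiorini and Pashkovich [5] gave lower bounds for uncapacitated flow formulations. Extension complexity cannot yield our results. The matching polytope has no compact linear formulation [19], whereas the polytopes in Theorems 2, 4 and 5 below all have one (see [16, 24] for the last two).

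## 3 Gadgets and Circuits

A *gadget* on a finite set $K$ is a graph $H$ with distinct *terminals* $t_i$, $i\in K$. It *realises* the family of sets $A\subseteq K$ for which $H-\{t_i : i\notin A\}$ has a perfect matching.

Realisable families are closed under two simple operations. We can fix a coordinate, by deleting its terminal or declaring it an ordinary node. We can complement a coordinate, by attaching a new pendant node to $t_i$ and making that the terminal.

The following lemma collects known facts.

**Lemma 1** *Let $\mathcal A$ be a non-empty realisable family.*

*(a) For $A,A'\in\mathcal A$, the set $A\triangle A'$ splits into pairs $\{i,j\}$ with $A\triangle\{i,j\}\in\mathcal A$. In particular, if $A$ is not of maximum (minimum) size, then adding (removing) some two elements gives a member of $\mathcal A$.*

*(b) The members of maximum size are the bases of a gammoid, and so are those of minimum size.*

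*Conversely, the bases of any gammoid are realised by a gadget of polynomial size.*

**Proof.** For (a), take the ends of the paths in the symmetric difference of two matchings. For (b), the largest members are the bases of the matroid of maximum matchings of $H$, after contracting the non-terminals. For the smallest members, complement all coordinates and dualise. The converse follows from [7], and the size bound from the cut-covering theorem of Kratsch and Wahlström [13]. □

A *matching circuit* has an input for each weight $w_\ell$, $\ell\in L$, and may have real constants as further inputs. These are followed by a sequence of *gates*. A gate consists of a graph $G$, the set $\Phi$ of perfect matchings in some non-empty face of its perfect matching polytope, and an assignment of an input or earlier gate to each edge. Its value is the maximum, over $\mu\in\Phi$, of the total value assigned to the edges of $\mu$. The last gate is the output.

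The *size* of the circuit is the total number of edges in its gates, and it is *bipartite* if all of its graphs are. It *solves* a family $X\subseteq\{0,1\}^L$ if its output is $\max\{w\cdot x : x\in X\}$ for all $w\ge0$.

Two disjoint edges form an addition gate, and two parallel edges form a maximum gate. Perfect $b$-matching, with $b$ in unary, becomes a gate after the usual splitting of nodes. Thus the reduction in [11] is a circuit with one gate. So is the one in [21], which we restate as follows.

**Proposition 1** *Every MP instance on a gammoid is solved by one gate of polynomial size.*

**Proof.** Take a gadget for the bases. Join each $t_i$ to a new node $s_i$, and add one more new node if the rank is odd. Make the new nodes a clique with edges of weight zero. For each line $\ell=\{i,j\}$, add a parallel edge $s_is_j$ of weight $w_\ell$. The sets of lines that appear in perfect matchings are exactly those contained in a base. □

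Each input or gate *produces* a set of vectors in $\mathbb Z_+^L$. The input $w_\ell$ produces the $\ell$th unit vector, and a constant produces the zero vector. If $Y_e$ is the set assigned to the edge $e$, the gate produces

$$Y=\bigcup_{\mu\in\Phi}\ \sum_{e\in\mu}Y_e .$$

**Lemma 2** *Suppose that a circuit solves $X$, and let $w^0$ be strictly positive. Then some circuit with the same graphs produces exactly the members of $X$ that maximise $w^0$.*

**Proof.** Scaling $w$ by a factor that tends to infinity shows that the constants may be set to zero. The output is then $\max\{w\cdot y : y\in Y\}$, where $Y$ is the produced set. Take $w=\lambda w^0+w'$, with $w'$ arbitrary and $\lambda$ large. It follows that the $w^0$-maximisers in $Y$ and in $X$ have the same convex hull. As this is a 0-1 polytope and $Y$ is integral, the two sets coincide. Now restrict each $\Phi$ to the matchings that are optimal for the input $w^0$. □

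For bipartite graphs, the model also covers non-monotone affine maps.

**Lemma 3** *Let $G$ be bipartite, with each edge in a perfect matching. Let $f$ be an affine function with values in $\{0,1\}$ on the perfect matchings. Then there is an edge set $C$ with $f(\mu)=|\mu\cap C|$ for every perfect matching $\mu$.*

**Proof.** Using a degree equation, write $f(z)=c\cdot z$. Let $a$ be the alternating $\pm1$ vector of a cycle, and let $z^0$ be the sum of all perfect matchings. By König's theorem, $z^0+a$ is a sum of perfect matchings, so $c\cdot a$ is an integer. Subtract node potentials from $c$ so that it vanishes on a spanning forest. The result is integral, and differs from $f$ by an integer constant on perfect matchings.

Egerváry's theorem now gives an integral $c'\ge0$ with $f(\mu)=c'\cdot\mu+\min f$. Add $\min f$ to the edges at one node. The resulting coefficients are at most one, since each edge is in a perfect matching. □

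Now suppose that an affine map sends the perfect matching polytope of a bipartite graph $(V,E)$ onto $\operatorname{conv}X$, and sends perfect matchings to integer points. We call this an *integral bipartite formulation* of $X$. Applying Lemma 3 to each coordinate gives a bipartite circuit of size $O(|E||L|)$ that solves $X$.

## 4 A General Lower Bound

In this section, we show that a small circuit must represent most of the equations of a problem by individual nodes of a single graph.

### 4.1 The statement

Fix integers $k,d\ge1$ and $\beta\ge2$, and put $h=k+d$. Let $X\subseteq\{0,1\}^L$ be a family of *solutions*. Suppose that we are given $m=hn$ *rows*. These are subsets of $L$, each of which meets every solution exactly once, with no variable in more than two rows.

The rows are divided into sets $F_1,\dots,F_n$ of size $k$ and a set $D$ of size $dn$. A *block* consists of one set $F_v$ and a sequence of $d$ distinct rows of $D$. Each block comes with between 1 and $\beta$ subsets of $L$, called its *patterns*. A set of rows *splits* a block if it contains some but not all of its rows.

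A non-empty set $Y\subseteq\mathbb Z_+^L$ is *extendable* if $Y+x'\subseteq X$ for some $x'\in\mathbb Z_+^L$. A solution *uses* $Y$ if it lies in $Y+x'$ for some such $x'$. We say that $Y$ *misses* a pattern if no solution that uses $Y$ contains that pattern. All members of an extendable set $Y$ meet the same rows. These rows form the *scope* of $Y$.

Consider a gate that produces an extendable set, with each edge in some member of $\Phi$. Each $Y_e$ is then extendable, and we call its scope the scope of $e$. The scopes of the edges of any $\mu\in\Phi$ partition the scope of the gate. A row *sits at* a node $u$ if the edges whose scopes contain it are exactly those in $\delta(u)$. A block is *spread* in the gate if each of its rows sits at a node, and none of its rows from $D$ shares its node with another row of the block.

We need three conditions.

**(C1)** For any partition of the rows into $n$ blocks, and any choice of one pattern per block, some solution contains all of the chosen patterns.

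**(C2)** If the scope of an extendable set $Y$ splits a block, then $Y$ misses a pattern of that block.

**(C3)** Suppose that a gate as above produces $Y$, and that $\Phi$ consists of all perfect matchings of its graph. If a block is spread in the gate, then $Y$ misses a pattern of that block.

**Theorem 1** *Under (C1)–(C3), every matching circuit that produces $X$ has size $2^{\Omega(n)}$, where the constant depends only on $h$ and $\beta$. If (C3) is assumed only for bipartite gates, the same bound holds for bipartite circuits.*

For the rest of the section, fix a circuit of size $s$ that produces $X$. Delete the edges that lie in no member of their $\Phi$, and the gates that do not feed the output. All remaining sets are extendable.

Put $\varepsilon=1/(1000h^2)$ and let $n$ be large. A set of rows is *small* if it has at most $\varepsilon m$ members, *large* if it has at least $(1-\varepsilon)m$, and *balanced* otherwise. We apply the same words to extendable sets, edges and gates, according to their scopes.

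### 4.2 Prime gates

Call an odd node set $U$ of a gate *tight* if every $\mu\in\Phi$ has exactly one edge in $\delta(U)$. A gate is *prime* if it has no tight set with $3\le|U|\le|V|-3$. By Edmonds' theorem, in a prime gate $\Phi$ consists of all perfect matchings, and their affine hull is defined by the degree equations.

Let $U$ be tight. Two members of $\Phi$ with the same edge in $\delta(U)$ can exchange their parts inside $U$. The two new matchings have the same sum as the old ones, so they also lie in the face.

We can therefore *contract* $U$ to a single node without changing the produced set. For $e\in\delta(U)$, we add to $Y_e$ the set produced by the inside parts of the members of $\Phi$ that contain $e$.

The contracted matchings again form a face. Indeed, let $\Phi$ be the set of minimisers of a cost $c$. The inside parts that go with $e$ all have the same cost, and we add this cost to $c_e$.

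Contraction also preserves bipartiteness. One colour class has one more node in $U$ than the other, and every edge of $\delta(U)$ has its inner end in that class.

Replace each non-prime gate by the two gates obtained by contracting $U$ and $V\setminus U$, for some tight $U$ with $3\le|U|\le|V|-3$, and repeat. The quantity $|V|-2$ is additive in each step, so at most $2s$ gates appear in all. We call them, including the original and intermediate ones, the *derived* gates. Each has at most $s$ edges.

A derived gate is *central* if it is prime and large, and has a perfect matching whose edges are all small. Such a gate has at least six nodes. It is also connected, since otherwise a smallest component together with one further node would be a tight set.

We next look at the rows in a central gate. Let $Q:V\to\mathbb R$ satisfy $Q(u)+Q(v)\ge0$ on all edges $uv$. For $\lambda\ge0$, put

$$A_\lambda=\{u: Q(u)>\lambda\},\qquad B_\lambda=\{u: Q(u)<-\lambda\},\qquad \sigma(\lambda)=|A_\lambda|-|B_\lambda|.$$

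Let $q_\lambda$ be $1$ on $A_\lambda$, $-1$ on $B_\lambda$, and $0$ elsewhere. Then $Q=\int_0^\infty q_\lambda\,d\lambda$. All neighbours of $B_\lambda$ lie in $A_\lambda$. Thus $q_\lambda(u)+q_\lambda(v)\ge0$ on each edge, and these numbers sum to $\sigma(\lambda)$ over any perfect matching. In particular, $\sigma(\lambda)\ge0$, and we have two further facts.

(i) If $\sigma(\lambda)=0$, then $q_\lambda(u)+q_\lambda(v)=0$ on all edges. If also $q_\lambda\ne0$, then the graph is bipartite, since it is connected.

(ii) If $\sigma(\lambda)=1$, then $A_\lambda$ contains no edge, and $q_\lambda(u)+q_\lambda(v)$ is the incidence vector of $\delta(A_\lambda\cup B_\lambda)$. The set $A_\lambda\cup B_\lambda$ is tight, so this cut is $\delta(a)$ for a single node $a$. If also $B_\lambda\neq\emptyset$, then the graph is bipartite, with classes $A_\lambda$ and $B_\lambda\cup\{a\}$.

**Lemma 4** *Let $\rho$ be a row in the scope of a central gate, and let $C$ be the incidence vector of the edges whose scopes contain $\rho$. Either $\rho$ sits at a node, or the graph is not bipartite and there is a function $q^\rho:V\to\{-1,1\}$ with $\sum_u q^\rho(u)=2$ and $q^\rho(u)+q^\rho(v)=2C_{uv}$ on all edges.*

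**Proof.** Each perfect matching meets $C$ once. Hence $C_{uv}=Q(u)+Q(v)$ for some $Q$ with $\sum_uQ(u)=1$. Along each edge, $Q(v)\equiv-Q(u)$ modulo 1. In a bipartite graph, we can make $Q$ integral by adding a constant on one class and subtracting it on the other. Otherwise, an odd cycle shows that $Q$ takes all its values in $\mathbb Z$, or all in $\mathbb Z+\frac12$.

If $Q$ is integral, then $Q=q_0+q_1+\cdots$. One term has $\sigma=1$ and the others have $\sigma=0$. By (i) and (ii), $\rho$ sits at a node.

In the other case, $Q=\frac12q_0+q_{1/2}+q_{3/2}+\cdots$. Here $\sigma(0)$ is even because $|V|$ is even, and it is non-zero by (i). So $\sigma(0)=2$ and the other terms have $\sigma=0$. Take $q^\rho=q_0$. □

Call a row in the scope *exceptional* if it sits at no node. Call a central gate *regular* if it has at most $13\varepsilon m$ exceptional rows.

### 4.3 Locating a solution

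**Lemma 5** *There is a list of at most $4s^3$ balanced extendable sets such that every solution uses either a set on the list or the set produced by a regular gate.*

**Proof.** Begin the list with the balanced sets $Y_e$ on the edges of the derived gates. There are at most $2s^2$ of them. Consider a solution $x$ that uses none of them.

Say that $x$ *passes* a gate along $\mu\in\Phi$ if $x=\sum_{e\in\mu}y_e+x'$, with $y_e\in Y_e$, $x'\ge 0$ and $Y+x'\subseteq X$. In that case, $x$ uses $Y_e$ for each $e\in\mu$, so each such edge is small or large.

The solution passes the output gate. If its matching has a large edge, that edge is fed by an earlier gate, since inputs are small. The solution passes that gate too. So we eventually reach a large gate that is passed along a matching $\mu$ of small edges.

Suppose that this gate is not prime, and let $e$ be the edge of $\mu$ in the cut used to decompose it. The solution passes both contracted gates. The two new scopes of $e$ intersect in the old one, which is small, so they are not both large. In one of the contracted gates, therefore, all edges of the matching are still small. Continuing, we reach a central gate that is passed along a matching $\mu$ of small edges.

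It remains to deal with a central gate that is not regular. Fix one of its small edges. More than $12\varepsilon m$ exceptional rows lie outside the scope of this edge, and each has $q^\rho=-1$ at one of its ends. So there are a node $u_0$ and a set $I$ of $t>6\varepsilon m$ exceptional rows with $q^\rho(u_0)=-1$ for all $\rho\in I$.

Put $Q=\sum_{\rho\in I}q^\rho$. For each edge $uv$, the number of rows of $I$ in its scope is $(Q(u)+Q(v))/2$. For $0\le\lambda<t$, we have $u_0\in B_\lambda$. As the graph is not bipartite, (i) and (ii) give $\sigma(\lambda)\ge2$. But $\int_0^t\sigma(\lambda)\,d\lambda=\sum_uQ(u)=2t$. Hence the step function $\sigma$ equals 2 throughout $[0,t)$. For $W=A_{t/2}\cup B_{t/2}$, it follows that

$$\sum_{u\in W}Q(u)=\frac t2\,\sigma(t/2)+\int_{t/2}^t\sigma(\lambda)\,d\lambda=2t.$$

Exactly two nodes $a,a'$ of $A_{t/2}$ are not matched into $B_{t/2}$ by $\mu$. They are not matched to each other, as that edge would have more than $t/2$ rows in its scope. So they are matched to nodes outside $W$, where $Q\ge-t/2$. Since these edges are small, $Q(a)$ and $Q(a')$ lie in $(t/2,\ t/2+2\varepsilon m]$.

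The edges of $\mu$ inside $W$ therefore cover $t-(Q(a)+Q(a'))/2$ rows of $I$. This number lies in $[t/2-2\varepsilon m,\ t/2)$. So these edges cover more than $\varepsilon m$ rows and leave more than $\varepsilon m$ uncovered.

Consider the set produced inside $W$ by all perfect matchings that have the same two edges in $\delta(W)$ as $\mu$. It is extendable and balanced, and $x$ uses it. As $W$ does not depend on $x$, there are at most $s^2$ such sets per gate. Add them to the list. □

### 4.4 A random partition

Assign the rows of $D$ uniformly at random to the $dn$ positions in the $n$ blocks. We may fill the blocks in any order. Put $j=\lfloor\varepsilon n/4\rfloor$.

**Lemma 6** *(a) A given balanced set $S$ of rows splits at least $\varepsilon j/4$ blocks, except with probability at most $e^{-\varepsilon j/16}$.*

*(b) In a given regular gate, at least $n/8$ blocks are spread, except with probability at most $2^{-n}$.*

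**Proof.** (a) By complementing $S$, assume that $|S\cap D|\le dn/2$. If at least $\varepsilon n/4$ of the sets $F_v$ meet $S$, fill $j$ of those blocks first. Each receives a first row outside $S$ with conditional probability at least $1/4$.

Otherwise, $|S\cap D|\ge3\varepsilon dn/4$. Fill first $j$ blocks with $F_v\cap S=\emptyset$. Each receives a first row in $S$ with conditional probability at least $\varepsilon/2$.

In both cases, the number of split blocks dominates a binomial variable with parameters $j$ and $\varepsilon/2$. Apply the Chernoff bound.

(b) Every node is on a small edge, so at most $\varepsilon m$ rows sit at any node. Say that a block has a *collision* if one of its rows from $D$ shares a node with another of its rows.

While the first $\lceil n/2\rceil$ blocks are being filled, at least $dn/3$ rows remain available. Each of these blocks thus has a collision with conditional probability at most

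$$d\cdot\frac{h\varepsilon m}{dn/3}=\frac3{1000}.$$

The probability that at least $n/4$ of them do so is at most $2^n(3/1000)^{n/4}\le2^{-n}$. Finally, at most $14\varepsilon m<n/8$ blocks contain a row that is exceptional or outside the scope of the gate. □

**Proof of Theorem 1.** If $4s^3e^{-\varepsilon j/16}+2s\,2^{-n}\ge1$, we are done. Otherwise, some partition satisfies Lemma 6 for all listed sets and all regular gates at once. By (C2) and (C3), each listed set, and each set produced by a regular gate, then misses a pattern in each of at least $\varepsilon j/4$ blocks.

Choose a pattern for each block, uniformly and independently, and use (C1) to obtain a solution. It uses any given one of these sets with probability at most $(1-1/\beta)^{\varepsilon j/4}$. By Lemma 5,

$$(4s^3+2s)(1-1/\beta)^{\varepsilon j/4}\ge1.$$

Hence $s=2^{\Omega(n)}$. If the circuit is bipartite, so are all derived gates. □

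## 5 From Circuits to Gadgets

Let $\mathcal R$ be a family of subsets of a non-empty set $K$, all of the same parity, whose union is $K$. Let $d$ have that parity and be at least the size of every member. We define a family $X(\mathcal R,d,n)$.

Take disjoint copies $F_1,\dots,F_n$ of $K$, with union $F$, and a further set $D$ of size $dn$. There is a variable $y_i$ for each $i\in F$, and a variable $x_{ij}$ for each pair $\{i,j\}\subseteq F\cup D$ that meets $D$. The row of $i\in F\cup D$ consists of the variables whose index contains $i$. A solution chooses one variable from each row, so that

$$A_v=\{i\in F_v : y_i=0\}\in\mathcal R\qquad(v=1,\dots,n).$$

The patterns of a block are the choices that are indexed within the block, meet each of its rows once, and have $A_v\in\mathcal R$.

**Lemma 7** *The family $X(\mathcal R,d,n)$ satisfies (C1) and (C2). If it violates (C3), there is a realisable family $\mathcal A\supseteq\mathcal R$ whose members of size $d$ all lie in $\mathcal R$. If moreover $d>|K|$, then $\mathcal A=\mathcal R$.*

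**Proof.** Condition (C1) is immediate. Consider a block $F_v\cup D'$. Every $x_{ij}$ with $i\in F_v$ and $j\in D'$ lies in a pattern. If $d>|K|$, then so does every $x_{ij}$ with $i,j\in D'$.

If the scope of $Y$ splits the block, it separates some $i\in F_v$ from some $j\in D'$. Then $x_{ij}$ occurs neither in a member of $Y$ nor in any $x'$ with $Y+x'\subseteq X$. This proves (C2).

Now suppose that the block is spread in a gate that misses none of its patterns. Let row $i$ sit at $u_i$. By introducing parallel edges, assume that each edge carries a single vector. Keep only the edges of those perfect matchings whose vectors contain a pattern. Every pattern occurs in this way, since its rows are in the scope of the gate.

An edge that carries $x_{ij}$, with $i$ and $j$ in the block, joins the distinct nodes $u_i$ and $u_j$. A kept edge at $u_j$, for $j\in D'$, carries such a variable. A kept edge at $u_i$, for $i\in F_v$, carries either $y_i$ or some $x_{ij}$ with $j\in D'$.

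Delete the nodes $u_j$ for $j\in D'$, and attach a new pendant terminal $t_i$ to $u_i$ for each $i\in F_v$. Let $\mathcal A$ be the family that this gadget realises.

Let $A\in\mathcal R$, and take a perfect matching for a pattern with $A_v=A$. The nodes $u_i$, $i\in A$, are matched to distinct deleted nodes, so they are themselves distinct. The other deleted nodes are matched among themselves. Matching $u_i$ to $t_i$ for $i\in A$ shows that $A\in\mathcal A$.

Conversely, let $A\in\mathcal A$, and suppose that $|A|=d$ or $d>|K|$. Then $d-|A|$ is even and non-negative. Take the matching of the gadget and drop the terminals. Match the nodes $u_i$, $i\in A$, to deleted nodes, and match the remaining deleted nodes in pairs, using edges that carry the corresponding $x$-variables.

This is a perfect matching of the gate, so its vector extends to a solution. In that solution, the rows of $D'$ are used up by the variables just chosen. Hence $y_i=1$ for all $i\in F_v\setminus A$. So $A=A_v\in\mathcal R$. □

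We can now prove our main result.

**Theorem 2** *Let $M$ be a matroid without coloops that is not a gammoid. For each $n$, there is an MP instance with $O(n^2)$ elements, on the direct sum of $2n$ copies of $M$ and a partition matroid, such that every matching circuit that solves it has size $2^{\Omega(n)}$. The instance is one of matroid intersection.*

**Proof.** Let $r$ be the rank of $M^*$. Let $\mathcal R$ be the family of bases of $M^*\oplus M^*$, on $K=K_1\cup K_2$, and put $d=2r$. Variables $x_{ij}$ with $i,j\in D$ occur in no solution, and we omit them.

Place a copy of $M\oplus M$ on each $F_v$, and add one partition class of capacity one for each row. The line $y_i$ consists of the element $i$ of its copy of $M$ and an element of class $i$. The line $x_{ij}$ consists of elements of classes $i$ and $j$. Each line has exactly one element in a class indexed by $F$, so this is a matroid intersection instance. Its feasible sets of maximum cardinality are exactly the members of $X(\mathcal R,d,n)$. By Lemma 2 and Theorem 1, it suffices to prove (C3).

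If (C3) fails, Lemma 7 gives a realisable family $\mathcal A$ whose members of size $2r$ are exactly those of $\mathcal R$. Fix $A\in\mathcal R$. Fixing the coordinates in $K_2$ to agree with $A$ gives a realisable family on $K_1$ whose members of size $r$ are the bases of $M^*$. Since $M^*$ is not a gammoid, Lemma 1 shows that these are not the largest members, and that

$$A\cup\{a,b\}\in\mathcal A\quad\text{for some distinct }a,b\in K_1\setminus A.$$

In the same way, $A\setminus\{c,c'\}\in\mathcal A$ for some distinct $c,c'\in K_2\cap A$.

Apply Lemma 1(a) to these two sets, and consider the pair that contains $c$. We obtain a member of $\mathcal A$ by removing $c$ and one of $a,b,c'$ from $A\cup\{a,b\}$. It has size $2r$, but it has more than $r$ elements in $K_1$. This is a contradiction. □

**Corollary 1** *Let $\mathcal M$ be a class of matroids that is closed under minors and direct sums, and contains the uniform matroids of rank one. If every member of $\mathcal M$ is a gammoid, then all MP instances on $\mathcal M$ have matching circuits of polynomial size. Otherwise, for arbitrarily large $N$, some instance with $N$ elements requires size $2^{\Omega(\sqrt N)}$.*

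**Proof.** Deleting coloops does not affect whether a matroid is a gammoid. Apply Proposition 1 and Theorem 2. □

Among binary matroids, then, the series-parallel case is the limit. Taking $M=M(K_4)$ gives hard instances on planar graphs. Note also that, for fixed $M$, the polytopes in Theorem 2 are described by just $O(n^2)$ rank inequalities and bounds.

The same argument applies to other constraints. Given a family $\mathcal R$ on $K$, an *$\mathcal R$-factor problem* is defined on a graph with two kinds of nodes. At an ordinary node, exactly one edge must be chosen. At a special node, the incident edges are indexed by $K$, and the chosen ones must form a member of $\mathcal R$.

**Theorem 3** *Let all members of $\mathcal R$ have the same parity. If $\mathcal R$ is realisable, every feasible $\mathcal R$-factor problem is solved by one gate of linear size. Otherwise, there are $\mathcal R$-factor problems with $O(n)$ nodes that require matching circuits of size $2^{\Omega(n)}$.*

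**Proof.** Let $\mathcal R'$ be the family of complements. It is realisable if and only if $\mathcal R$ is. In that case, replace each special node by a gadget for $\mathcal R'$.

Suppose that it is not. Elements that lie in every member of $\mathcal R$ can be discarded, by giving their edges weight zero and joining them to ordinary nodes of degree one. Then $\mathcal R'$ covers $K$. Choose $d>|K|$ of the right parity.

The family $X(\mathcal R',d,n)$ is an $\mathcal R$-factor problem. Its ordinary nodes are the rows, and the $y_i$ are the edges at the special nodes. The sum of the rows is a strictly positive vector that is constant on the solutions, so Lemma 2 applies. By Lemma 7, (C1)–(C3) hold. □

For example, Theorem 3 gives an exponential bound for the six-element delta-matroid of [12].

## 6 Arborescences

We turn to a classical matroid intersection problem. An *arborescence* on a set $U$, with root $o\notin U$, assigns to each $u\in U$ a parent in $U\cup\{o\}$, without creating a cycle. We identify it with its set of arcs $(u,v)$, where $v$ is the parent of $u$.

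**Lemma 8** *Let $|U|=4$. Suppose that a matroid on the arcs has the following property: a set with one arc leaving each $u\in U$ is a base if and only if it is an arborescence. Then the matroid is not a gammoid.*

**Proof.** For $S\subseteq U$ with $|S|\ge3$, let $A(S)$ be the set of arcs within $S$. Contract the arcs $(u,o)$ for $u\in U\setminus S$. There is then no independent way to choose one arc of $A(S)$ leaving each node of $S$, but there is one if any node is exempted. By Rado's theorem, $A(S)$ has rank $|S|-1$ in the contraction.

Thus $A(U)$ has rank 3. It spans no arc $(u,o)$, since such an arc forms a base with three arcs of $A(U)$. Hence $A(S)$ has rank 2 in the original matroid when $|S|=3$. Submodularity, applied to two such sets, shows that $(u,v)$ and $(v,u)$ are parallel. Choose one arc from each such pair and apply $(\ast)$. □

Now let $U$ be a stable set of nodes in a graph $G$. Suppose that each edge at each $u\in U$ has a *label* in $(U\setminus\{u\})\cup\{o\}$. A perfect matching then assigns a parent to each $u\in U$. Call $(G,U)$ *exact* if the assignments that arise are precisely the arborescences.

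Let $(G,U)$ be exact, and let $G'$ be $G$ without the edges labelled $o$. Then $G'$ has no perfect matching. Take a perfect matching of $G$ in which only $u$ has parent $o$, and delete its edge at $u$. The result is a maximum matching of $G'$, and it misses $u$ and one other node. So every node of $U$ lies in a critical component of $G'$.

**Lemma 9** *If $(G,U)$ is exact, then $U$ meets at most four critical components of $G'$.*

**Proof.** Suppose that $u_0,\dots,u_4$ lie in distinct critical components $K_0,\dots,K_4$. We build a bipartite gadget. Its left nodes are $u_0$ and the nodes of the barrier. On the right, it has one node for each other critical component, and a terminal $(u_i,u_j)$ for all $1\le i\le4$ and $0\le j\le 4$ with $i\ne j$.

Join a left node $a$ to a component if $G$ has an edge between them. Join $a$ to $(u_i,u_j)$ if $G$ has a matching that covers exactly $K_i\cup\{a\}$ and gives $u_i$ the parent $u_j$. All terminals lie on one side, so all realised sets have the same size.

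Let $T$ contain one terminal $(u_i,u_j)$ for each $i=1,\dots,4$. Suppose that $T$ is realised. The matching of the gadget extends to a perfect matching of $G$: we match $K_0-u_0$, each of the other components minus its entry node, and the remaining nodes internally. So $T$ has no cycle.

Conversely, suppose that $T$ has no cycle. Give $u_0$ the parent $o$, give the rest of $U$ the parent $u_0$, and take a corresponding perfect matching of $G$. Deleting its edge at $u_0$ leaves a maximum matching of $G'$. By the Gallai–Edmonds theorem, exactly one edge of the perfect matching enters each critical component other than $K_0$, and it comes from a left node. So $T$ is realised.

Lemma 1(b) now contradicts Lemma 8, with root $u_0$. □

**Lemma 10** *There is a constant $h$ such that no pair $(G,U)$ with $|U|=h$ is exact.*

**Proof.** Let $(G,U)$ be exact. By Lemma 9, some critical component of $G'$ meets $U$ in a set $U_1$ with $|U_1|\ge|U|/4$. Let $H$ be this component, without the edges whose labels lie outside $U_1$.

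We claim that, for each $w\in U_1$, the pair $(H-w,\ U_1\setminus\{w\})$ is exact, with $w$ as the root. Take any arborescence rooted at $w$. Give $w$ the parent $o$, and give the nodes of $U\setminus U_1$ the parent $w$. By the Gallai–Edmonds theorem, a corresponding perfect matching of $G$ contains a perfect matching of $H-w$. So every arborescence arises. Any other perfect matching of $H-w$ can be substituted for this one, so nothing else arises.

Order $U_1$. Colour a triple $u<v<w$ red if $H-u-v-w$ has a perfect matching in which all other nodes of $U_1$ have parent $u$. Otherwise, colour it blue. If $h$ is large enough, Ramsey's theorem gives six nodes whose triples all have the same colour.

*Red case.* Let the nodes be $u_1<\dots<u_5<w$. Delete from $H-w$ the edges labelled $w$. For any $i<j$, the resulting graph has a maximum matching that misses both $u_i$ and $u_j$. So $u_1,\dots,u_5$ lie in distinct critical components. This contradicts Lemma 9.

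*Blue case.* Take five of the nodes, $u<v_1<\dots<v_4$. In $H-u$, keep only the edges labelled $u$ at the nodes of $U_1\setminus\{u,v_1,\dots,v_4\}$. Split each $v_i$ into terminals $(v_i,v)$, one for each of the other four chosen nodes $v$. Each terminal inherits the edges with its label, and the other edges at $v_i$ are deleted.

In this gadget, a set with one terminal for each $v_i$ is realised if and only if it is an arborescence with root $u$. The star $\{(v_i,u): 1\le i\le4\}$ is realised. As the triples are blue, no set obtained by removing two of its elements is realised. By Lemma 1(a), the minimum size of a realised set is four. Again, Lemma 1(b) contradicts Lemma 8. □

**Theorem 4** *Every matching circuit that solves the maximum-weight arborescence problem in the complete digraph on $N$ nodes has size $2^{\Omega(N)}$.*

**Proof.** Take $h$ from Lemma 10, and put $k=1$, $d=h-1$ and $n=\lfloor(N-1)/h\rfloor$. For each of $hn$ non-root nodes, the arcs leaving it form a row. The patterns of a block are the arborescences on its nodes. Clearly, (C1) holds.

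Suppose that the scope of $Y$ contains a node $u$ of a block, but not a node $v$ of that block, and that $Y$ misses none of its patterns. Then $(u,v)$ occurs in a member of $Y$, and $(v,u)$ occurs in some $x'$ with $Y+x'\subseteq X$. Their sum contains a cycle, which is impossible. This proves (C2).

Suppose that (C3) fails. Since $k=1$, the rows of the block sit at $h$ distinct nodes. Let each edge carry a single vector, and label it at each of these nodes with the parent that it specifies. Use the label $o$ for any parent outside the block. Subdivide twice any edge that joins two of these nodes. The result is an exact pair, contrary to Lemma 10.

The theorem now follows from Lemma 2 and Theorem 1. □

## 7 Spanning Trees

Undirected spanning trees satisfy no equations of the kind that we need. For bipartite circuits, Lemma 3 lets us create some. For an edge $f$, introduce a second variable $\bar f$, meaning that $f$ is not chosen. For $T\subseteq E(K_t)$, put $\widehat T=T\cup\{\bar f: f\notin T\}$.

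**Lemma 11** *For some constant $t$, no gammoid on $\{f,\bar f : f\in E(K_t)\}$ has the property that $\widehat T$ is a base if and only if $T$ is a spanning tree.*

**Proof.** Suppose that $\Gamma$ has this property, with $t$ large. Fix a triangle $\Delta$. Associate with an edge $f$ the set $\{f\}$ if $f\in\Delta$, and the set $\{f,\bar f\}$ otherwise. These sets have no independent transversal. By Rado's theorem, there is an edge set $Z$ such that the union $Z'$ of its associated sets has rank less than $|Z|$. Omitting any one edge of $\Delta$ permits an independent transversal, so $\Delta\subseteq Z$.

Fix two edges of $\Delta$, and let $T_1$ and $T_2$ be spanning trees that contain both. Then $\widehat T_1\cap Z'$ and $\widehat T_2\cap Z'$ are independent sets of size $|Z|-1$. They are bases of $Z'$, so one can replace the other. Hence $(T_1\cap Z)\cup(T_2\setminus Z)$ is a spanning tree.

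It follows that $Z\setminus\Delta$ is a separator of the connected matroid $M(K_t)/\Delta$. Thus $Z=\Delta$ or $Z=E(K_t)$. In the first case, $\Delta$ is dependent in $\Gamma$. In the second, $\{\bar f: f\in\Delta\}$ is dependent in $\Gamma^*$.

By Ramsey's theorem, some $K_4$ has all of its triangles in the same case. Forests are independent in $\Gamma$, and their barred copies are independent in $\Gamma^*$. So $(\ast)$ applies to $\Gamma$ or to $\Gamma^*$. □

**Theorem 5** *Every bipartite matching circuit that solves the maximum-weight spanning tree problem in $K_N$ has size $2^{\Omega(N)}$.*

**Proof.** Take $t$ from Lemma 11, and put $h=\binom t2$, $k=1$, $d=h-1$ and $n=\lfloor N/(2h)\rfloor$. Fix a matching $P$ of $hn$ edges in $K_N$. By Lemma 2, we may assume that the circuit produces the spanning trees, and that it has no unused edges or gates.

We first introduce the variables $\bar f$ for $f\in P$. In a gate whose vectors involve $f$, each perfect matching has at most one edge $e$ for which $Y_e$ involves $f$. By Lemma 3, there is an edge set that is met once if the matching has no such edge, and is not met otherwise. Add $\bar f$ to the edges in that set.

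By induction over the gates, each vector of a gate that involves $f$ now contains exactly one of $f$ and $\bar f$. The size has grown by a factor of $O(N)$. Let $X$ be the family now produced, with rows $\{f,\bar f\}$ for $f\in P$.

Identify the $h$ edges of a block, in order, with those of $K_t$. Group their $2h$ ends into $t$ classes accordingly, and let $J$ consist of one path through each class. The patterns are the sets $J\cup\widehat T$, where $T$ is a spanning tree of $K_t$. Condition (C1) holds, since the blocks can be connected by edges outside $P$.

For a given block, let $\omega$ be 2 on $J$, 1 on the $h$ edges, and 0 on all other variables. A solution maximises $\omega$ if and only if it contains a pattern. Now suppose that an extendable set $Y$ misses no pattern of the block. Write a solution for each pattern as $y_T+x'_T$, with $y_T\in Y$ and $Y+x'_T\subseteq X$. Each $y_T$ maximises $\omega$ over $Y$. Hence any maximiser in $Y$, added to any $x'_T$, gives a solution that contains a pattern.

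In particular, if $S$ is the scope of $Y$, then $(T_1\cap S)\cup(T_2\setminus S)$ is a spanning tree of $K_t$ whenever $T_1$ and $T_2$ are. Since $M(K_t)$ is connected, $S$ does not split the block. This proves (C2).

For (C3), suppose also that $Y$ is produced by a bipartite gate in which the block is spread. Let each edge carry a single vector, and keep only the edges of perfect matchings that maximise $\omega$. As the graph is bipartite, all remaining perfect matchings are maximisers. On the rows of the block, they therefore give exactly the sets $\widehat T$ for spanning trees $T$.

Split the node of each row $\{f,\bar f\}$ into two terminals, according to which variable its edges carry. We can move such a pair to the other colour class, by attaching a pendant terminal to each and exchanging their names. So we may put all terminals in one class. By Lemma 1(b), the gadget then realises the bases of a gammoid. This contradicts Lemma 11, and Theorem 1 applies. □

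**Corollary 2** *Every integral bipartite formulation of the spanning trees of $K_N$ has $2^{\Omega(N)}$ edges. Every integral bipartite formulation of the instances in Theorem 2 has $2^{\Omega(n)}$ edges.*

Thus the planar formulation in [23] has no counterpart of polynomial size for general graphs.

Three questions are left open. The first is whether Theorem 5 holds with non-bipartite gates. The second is whether Corollary 2 holds for non-bipartite graphs. There, Lemma 3 is no longer available, because a variable may be represented by the slack of a blossom inequality. The third is whether the bounds survive when perfect matchings are allowed to map to fractional points of the MP polytope.
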